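# A Two-Thirds Law for the Lowest Activity Sustained by Spike-Driven Gains in Fully Connected Networks of Stochastic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic neuronal gains can hold a network of stochastic spiking neurons at low activity (self-organized supercriticality, SOSC), provided that the firing threshold $V_T$ is tuned to the input $I$. We determine how far this tuning can be relaxed. We consider fully connected networks of $N$ neurons with uniform synapses $W$, a rational firing function and no membrane memory. Each gain may be an arbitrary function of the neuron's own past spikes. Let $\theta=(V_T-I)/W\ge0$, and require the root-mean-square gain to remain at most $A$, with $AW>1$ fixed. We prove that the lowest ceiling under which large networks can sustain activity is $(1+o(1))(\theta/2AW)^{2/3}$ as $\theta\to0$. The constant is attained by a tuned rule with a periodic reset, whereas fixed uniform gains reach only $\sqrt{\theta/2}$. The same exponent limits finite networks, even at $\theta=0$. For gains bounded by $A$ and $\theta=O(r^{3/2})$, the mean time during which the activity stays in $(\theta,r]$ is at most $Cr^{-1/2}\exp(CNr^{3/2})$. A rule with two recovery times, independent of $W$ and $N$, attains both limits up to constants when started near its stationary state.

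## 1. Introduction

The observation of neuronal avalanches [1] led to the proposal that cortical networks work near the boundary between silence and self-sustained activity. Some feedback must then keep them there. The usual candidates are triggered by spikes: depressing synapses [2,3] and dynamic neuronal gains [4].

Costa, Brochini and Kinouchi [5] introduced a gain dynamics whose only parameter is a recovery time $\tau$. Its mean-field fixed point has activity $1/\tau$, which can be made as small as desired. They called this state self-organized supercriticality and noted two limitations. The transition must be continuous, which requires a fine tuning of the firing threshold. Moreover, in a finite network, fluctuations and oscillations throw the activity into the absorbing state. Are these defects of one particular rule, or of all spike-driven gains?

Previous answers concern specific mechanisms. Kinouchi *et al.* [6] showed that, at zero threshold, the mean-field fixed point of [5] is a weakly damped focus, and conjectured that this behavior is generic. Near a discontinuous transition, the standard feedback gives an unstable fixed point and large bursts, known as self-organized bistability [7,8]. The difficulty of sustaining low rates without spontaneously active cells was analyzed by Latham *et al.* [9]. One response has been to let the thresholds adapt as well [10,11].

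For finite systems without adaptation, exponentially long lifetimes have been proved for related neuronal networks [12]. In the logistic epidemic, the continuous-time analogue of fixed gains, the exponent is of order $N\rho^2$ at small density $\rho$ [13]. Limits valid for all feedback laws are known in molecular control [14]. We know of no such limit for dynamic gains.

Here we obtain one, for the fully connected model of [5] without membrane memory and with a bound on the gains. First, we show that a threshold opens a gap in the sustainable activity that no spike-driven gain dynamics can close. Then we construct a rule that reaches the edge of the gap, asymptotically for small thresholds. Finally, we bound the lifetime of low activity in finite networks, and give a simple rule that matches the order of the exponent. In both problems the optimal power of the activity is $3/2$, instead of the power $2$ found with fixed gains.

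## 2. The model

We use the network of [5] with leakage parameter $\mu=0$, uniform synapses $W>0$, threshold $V_T\ge0$ and constant input $I\le V_T$. Let $X_i[t]\in\{0,1\}$ indicate a spike of neuron $i$, and put

$$\rho[t]=\frac1N\sum_{i=1}^N X_i[t],\qquad \phi(g)=\frac{g}{1+g},\qquad \theta=\frac{V_T-I}{W}.$$

A neuron that has just fired has potential zero, and all others have potential $I+W\rho[t-1]$. Given the past, the neurons fire independently, with probabilities

$$\phi\Big(W\,\Gamma_i[t]\,(1-X_i[t-1])\,(\rho[t-1]-\theta)_+\Big).\tag{1}$$

Once $\rho[t]\le\theta$, the network is silent forever after.

A **local rule** is any prescription for the gains of the form

$$\Gamma_i[t]=G_{i,t}\big(X_i[0],\dots,X_i[t-1],\omega\big)\ge0,\tag{2}$$

where $\omega$ is a source of randomness independent of the firing noise. The functions $G_{i,t}$ are arbitrary. They may differ between neurons, have unlimited memory, and depend on $N$, $W$ and $\theta$. Examples are the three-parameter dynamics of [4] and the dynamics of [5],

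$$\Gamma_i[t+1]=\big(1+1/\tau-X_i[t]\big)\,\Gamma_i[t].\tag{3}$$

Fix an activity ceiling $r\in(\theta,1]$ and a gain scale $A$, and write $B=AW$. The **lifetime of low activity** is

$$T=\min\Big\{t\ge0:\ \rho[t]\notin(\theta,r]\ \text{ or }\ \frac1N\sum_i\Gamma_i[t]^2>A^2\Big\}.\tag{4}$$

At time $T$ the network dies, bursts above $r$, or exceeds the allowed root-mean-square gain. The third event is impossible if all gains are at most $A$. Including it lets us also treat rules without a gain ceiling, such as Eq. (3).

In proving upper bounds on $T$ we make two reductions. By conditioning, we take $\omega$ and $X[0]$ to be deterministic. We also absorb the factor $1-X_i[t-1]$ into $\Gamma_i[t]$. This gives another local rule with the same spikes, and it cannot decrease $T$.

## 3. Mean-field calculations

We begin with two benchmarks. For a fixed uniform gain, the mean-field map is $\rho\mapsto(1-\rho)\,\phi(\Gamma W(\rho-\theta))$. At an active fixed point we have $\phi=\rho/(1-\rho)$, and the slope is

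$$J=\frac{1-2\rho}{1-\rho}\,\frac{\rho}{\rho-\theta}-\frac{\rho}{1-\rho}.$$

Thus $J<1$ exactly when $\theta<2\rho^2$. This recovers the jump $\rho_C=\sqrt{\theta/2}$ of [5].

The mean-field closure of Eq. (3) used in [5,6] adds the equation $\Gamma\mapsto(1+1/\tau-\rho)\Gamma$. At the fixed point $\rho=1/\tau$, the Jacobian has determinant $J+\rho(1-2\rho)/(1-\rho)$. This exceeds one when

$$\theta>\frac{\rho^2(1+2\rho)}{1-\rho+2\rho^2}=\tau^{-2}\big(1+O(1/\tau)\big).\tag{5}$$

So both benchmarks need an activity of order at least $\sqrt\theta$.

A general local rule has no closed mean-field equation. We use instead an exact inequality for neurons that receive a prescribed input.

Let $U_{i,s}$ be independent and uniform on $(0,1)$. A **drive** is a deterministic sequence $u=(u_1,\dots,u_t)\in(0,r]^t$. Starting from $X[0]$, define

$$X_i^u[s]=\mathbf 1\big\{U_{i,s}<\phi(W\Gamma_i^u[s]\,u_s)\big\},$$

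where $\Gamma_i^u$ is obtained from $X_i^u$ by the rule. For each drive, the neurons are independent. Let $\rho^u[s]$ be their activity, and put

$$\pi_i^u[s]=\phi(W\Gamma_i^u[s]\,r),\qquad Q^u[s]=\frac1N\sum_i\pi_i^u[s]^2 .$$

Notice that $Q^u[s]\le B^2r^2$ whenever the root-mean-square gain is at most $A$. For two drives with $u'\le u$ coordinatewise, write

$$\delta_s=1-\frac{u'_s}{u_s},\qquad D=\sum_{s=1}^t\delta_s .$$

**Lemma 1.** *For every local rule and all drives $u'\le u$ of length $t$,*

$$\mathbb E\rho^u[t]-\mathbb E\rho^{u'}[t]\ \ge\ \delta_t\,\mathbb E\rho^u[t]-D\,\max_{s\le t}\mathbb EQ^{u'}[s].\tag{6}$$

*Proof.* Fix a neuron and a spike train $x=(x_1,\dots,x_t)$. The train determines the gains, whichever drive produced it. With $g_s=W\Gamma_i[s]u_s$, its probability under $u$ is

$$P_u(x)=\prod_s \frac{g_s^{x_s}}{1+g_s}.$$

Since $1+(1-\delta)g=(1+g)(1-\delta\phi(g))$, we have

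$$P_{u'}(x)\prod_s\big(1-\delta_s\phi(g_s)\big)=P_u(x)\prod_s(1-\delta_s)^{x_s}.$$

The product on the left is at least $1-\sum_s\delta_s\phi(g_s)$. If $x_t=1$, the product on the right is at most $1-\delta_t$. Summing over the trains with $x_t=1$, and using $u_s\le r$, we get

$$\mathbb EX_i^{u'}[t]\le(1-\delta_t)\,\mathbb EX_i^u[t]+\sum_s\delta_s\,\mathbb E\big[X_i^{u'}[t]\,\pi_i^{u'}[s]\big].$$

For $s\le t$, the variable $\pi_i^{u'}[s]$ is determined before step $t$. The last expectation is therefore at most

$$\mathbb E\big[\pi_i^{u'}[t]\,\pi_i^{u'}[s]\big]\le\tfrac12\,\mathbb E\big[\pi_i^{u'}[t]^2+\pi_i^{u'}[s]^2\big].$$

Averaging over $i$ gives Eq. (6). ∎

The first term in Eq. (6) is the direct effect of a weaker input. The second bounds all the compensation that adaptation can provide. It is small because a neuron that rarely fires learns little about its input from its own spikes.

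## 4. Results

### 4.1. The activity gap for $I<V_T$

#### 4.1.1. A lower bound for every local rule

**Theorem 1.** *Suppose that $0<\theta<r\le1$ and*

$$\theta>2Br^{3/2}+B^2r^2.\tag{7}$$

*There is $N_0=N_0(\theta,r,B)$ such that, for all $N\ge N_0$, every local rule and every initial state,*

$$\mathbb P\Big(T>\frac{\ln N}{\ln(1+B\sqrt r)}\Big)\le3N^{-1/8}.$$

No stationarity is assumed, so the theorem also excludes periodic and irregular low activity. We build many copies of the network that have almost the same law, and show that at most one of them survives. The use of a statistically invisible perturbation to prove spreading is in the spirit of Chatterjee [15].

*Proof.* We may assume $T>0$. Choose $\eta\in(0,1)$ so small that $q=B^2r^2+3\eta$ satisfies

$$\theta\ge q+2\sqrt{qr}.\tag{8}$$

Set

$$z=1+\sqrt{q/r},\qquad n=\Big\lfloor\frac{\ln N}{\ln(1+B\sqrt r)}\Big\rfloor,\qquad \delta=N^{-3/4},\qquad k=\lceil N^{1/8}\rceil .$$

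Since $z>1+B\sqrt r$, we have $z^n\delta\ge1$ for large $N$.

*The copies.* For $0\le j<k$, copy $j$ starts from $X[0]$ and receives

$$u_1=a_j:=(1-\delta)^j(\rho[0]-\theta),\qquad u_{t+1}=\rho^u[t]-\theta,$$

until its lifetime $T_j$ defined by Eq. (4). All copies use the same variables $U_{i,s}$. Copy $0$ is the true network.

*A good event.* The drives of the copies are random, so we control all their possible values at once. Call a drive of length $t\le n$ admissible if $u_1\in\{a_0,\dots,a_{k-1}\}$ and $N(u_s+\theta)$ is an integer for $s\ge2$. There are at most $nkN^n=e^{O(\ln^2N)}$ admissible drives.

Let $\mathcal G$ be the event that the following two statements hold for every $t\le n$. Every admissible $u$ of length $t$ satisfies

$$|\rho^u[t]-\mathbb E\rho^u[t]|\le\eta,\qquad |Q^u[t]-\mathbb EQ^u[t]|\le\eta.\tag{9}$$

Every admissible pair $u'\le u$ of length $t$ with $u_1'<u_1$ satisfies

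$$\rho^u[t]-\rho^{u'}[t]\ge\mathbb E\rho^u[t]-\mathbb E\rho^{u'}[t]-\eta D.\tag{10}$$

By Hoeffding's inequality, each inequality in Eq. (9) fails with probability at most $2e^{-2\eta^2N}$.

For Eq. (10), suppose the two spike trains of a neuron agree before step $s$. Its two gains at step $s$ are then equal, and the trains separate at that step with conditional probability

$$\phi(g)-\phi((1-\delta_s)g)=\frac{\delta_s\,\phi(g)}{1+(1-\delta_s)g}\le\delta_s,\tag{11}$$

where $g=W\Gamma_i^u[s]u_s$. Hence the independent variables $X_i^u[t]-X_i^{u'}[t]\in[-1,1]$ have variance at most $D$. Also $D\ge\delta_1\ge\delta$. By Bernstein's inequality, Eq. (10) fails with probability at most

$$e^{-\eta^2ND/4}\le e^{-\eta^2N^{1/4}/4}.$$

A union bound gives $\mathbb P(\mathcal G^c)\le N^{-1/8}$ for large $N$, uniformly in the rule and the initial state.

*On $\mathcal G$, at most one copy survives.* Suppose that $T_j>n$ and $T_{j'}>n$, with $j<j'$. Let $u$ and $u'$ be their drives, which take values in $(0,r]$ up to time $n+1$. Put $\delta_t=1-u_t'/u_t$, so that $\delta_1\ge\delta$. We show by induction that $\delta_{t+1}\ge z\delta_t$ for $1\le t\le n$.

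Assume this at all times before $t$. Then $u'\le u$ up to time $t$, and

$$\delta_t\le D\le\frac{z}{z-1}\,\delta_t .$$

Since $T_{j'}>n$, Eq. (9) gives $\mathbb EQ^{u'}[s]\le B^2r^2+\eta$ for $s\le t$. Here the expectation is taken with the drive frozen at its realized value. Equations (6), (9) and (10) now give

$$\rho^u[t]-\rho^{u'}[t]\ge\delta_t(\rho^u[t]-\eta)-(B^2r^2+2\eta)D\ge\delta_t\,\rho^u[t]-qD.$$

The left side equals $\delta_{t+1}u_{t+1}$. Moreover, $\rho^u[t]=u_{t+1}+\theta$ and $qz/(z-1)=q+\sqrt{qr}$. By Eq. (8),

$$\delta_{t+1}u_{t+1}\ge\delta_t\big(u_{t+1}+\theta-q-\sqrt{qr}\big)\ge\delta_t\big(u_{t+1}+(z-1)r\big)\ge z\,\delta_t\,u_{t+1}.$$

This completes the induction. It follows that $\delta_{n+1}\ge z^n\delta\ge1$, which contradicts $u'_{n+1}>0$.

*The copies have almost the same law.* Given $X[1]$, every copy evolves by the law of the true network. So it suffices to compare the product laws of $X[1]$.

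In copy $j$, the firing odds $g$ of each neuron are multiplied by $1-d$, where $d\le j\delta\le N^{-5/8}$. By Eq. (11), the $\chi^2$ divergence from copy $0$ for one neuron is

$$\frac{d^2g}{(1+(1-d)g)^2}\le\frac{d^2}{4(1-d)}\le d^2.$$

The total variation distance between the two copies is thus at most $\frac12(e^{Nd^2}-1)^{1/2}\le N^{-1/8}$. We conclude that

$$k\big(\mathbb P(T>n)-N^{-1/8}\big)\le\sum_{j<k}\mathbb P(T_j>n)\le1+k\,\mathbb P(\mathcal G^c).$$

Dividing by $k$ proves the theorem. ∎

#### 4.1.2. A rule that attains the bound

To reach the edge of the gap, we let each spike switch its neuron off. A perturbation of the activity then spirals outward, and passes through zero at a time that is, to first order, independent of its size. At that time all neurons discard their memory. The idea of resetting a feedback integrator at a zero crossing is due to Clegg [16].

**Theorem 2.** *Fix $B>1$ and $\eta>0$. For every sufficiently small $\theta>0$, and*

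$$r=(1+\eta)\Big(\frac{\theta}{2B}\Big)^{2/3},$$

*there is $\gamma>0$ with the following property. For all large $N$, some local rule and initial state satisfy $\mathbb P(T\le e^{\gamma N})\le e^{-\gamma N}$.*

*Proof.* Choose $B_1\in(1,B)$ and $c\in(0,2)$, independent of $\theta$, such that $a=(\theta/(cB_1))^{2/3}$ is smaller than $r$. Define

$$\epsilon=B_1\sqrt a,\qquad\psi(\rho)=\phi\big(B_1^2(\rho-\theta)\big),\qquad p=\psi(a),\qquad\sigma=a/p .$$

Then $\theta/a=c\epsilon$. As $\theta\to0$,

$$p=\epsilon^2+O(\epsilon^3),\qquad\sigma\to B_1^{-2},\qquad m:=\sigma\psi'(a)=\frac{(1-p)a}{a-\theta}=1+c\epsilon+O(\epsilon^2).$$

Since $c<2$, the system

$$\dot x=cx-y,\qquad\dot y=x,\qquad(x(0),y(0))=(1,0)\tag{12}$$

has nonreal eigenvalues. So $x$ has a first zero $t_0>0$.

*The rule.* Divide time into epochs of $L=\lceil t_0/\epsilon\rceil$ steps. Number the steps of an epoch $1,\dots,L$, and call the preceding step $0$. In each epoch, every neuron draws a new independent label, uniform on $(0,1)$. At step $t$ its gain is $B_1^2/W$ if it has not fired at steps $0,\dots,t-1$ and its label is at most

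$$\sigma_t=\frac{\sigma+(t-1)a}{1-a}.$$

Otherwise its gain is zero. The gains at the initial time are set to zero. Since $La=O(\epsilon)$, we have $\sigma_L<1$ for small $\theta$.

*The infinite network.* Let $S_t$ be the fraction of neurons with positive gain. The mean-field equations for one epoch are

$$S_t=\sigma_t(1-\rho_0)-\sum_{s=1}^{t-1}\rho_s,\qquad\rho_t=S_t\,\psi(\rho_{t-1}).\tag{13}$$

They have the solution $\rho_t\equiv a$, $S_t\equiv\sigma$. On it, $W^2$ times the mean square gain is $B_1^4\sigma$, which tends to $B_1^2<B^2$.

Along this solution, the derivatives $x_t=\partial\rho_t/\partial\rho_0$ satisfy $x_0=1$ and

$$x_t=m\,x_{t-1}-p\Big(\sigma_t+\sum_{s=1}^{t-1}x_s\Big).$$

With $y_t=\epsilon\sum_{s=1}^tx_s$, this becomes

$$x_t-x_{t-1}=\epsilon(cx_{t-1}-y_{t-1})+O(\epsilon^2)(1+|x_{t-1}|+|y_{t-1}|),\qquad y_t-y_{t-1}=\epsilon x_t .$$

This is a first-order discretization of Eq. (12). By Gronwall's inequality, $x_L\to x(t_0)=0$ as $\theta\to0$.

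Now fix $\theta$ so small that $|x_L|<1/2$, $\sigma_L<1$, $\theta<a$, $r\le1$ and $B_1^4\sigma<B^2$. There is then $\nu>0$ such that $|\rho_0-a|\le\nu$ implies

$$|\rho_L-a|\le\nu/2,\qquad\theta<\rho_t<r,\qquad0<B_1^4S_t<B^2$$

throughout the epoch. By compactness, the strict inequalities hold with a uniform margin.

*The finite network.* Among the neurons silent at step $0$, the number with label at most $\sigma_t$ is binomial. The number of spikes at each step is conditionally binomial. By Hoeffding's inequality, all $2L$ of these variables lie within any prescribed multiple of $N$ of their conditional means, except with exponentially small probability.

The recursion (13) has a fixed number of steps and is Lipschitz. So there is $\gamma>0$ such that, for large $N$, an epoch that starts with $|\rho-a|\le\nu$ contains no exit and ends with $|\rho-a|\le\nu$, with conditional probability at least $1-e^{-3\gamma N}$. A union bound over $\lceil e^{\gamma N}\rceil$ epochs completes the proof. ∎

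Let $\rho_{\min}$ be the infimum of the ceilings $r$ for which some sequence of local rules and initial states has $T/\ln N\to\infty$ in probability. Theorems 1 and 2 give, for fixed $AW>1$ and $\theta\to0$,

$$\boxed{\ \rho_{\min}=(1+o(1))\left(\frac{\theta}{2AW}\right)^{2/3}.\ }\tag{14}$$

### 4.2. The lifetime of SOSC in finite networks

#### 4.2.1. An upper bound for bounded gains

Theorem 1 is empty in the case $I=V_T$ simulated in [5]. However, finite size imposes a limit of its own, in which $1/N$ plays the role of $\theta$.

**Theorem 3.** *Let $0\le\theta<r\le1$ and $B=AW\ge1$. For every $N$, every local rule with all gains at most $A$, and every initial state,*

$$\mathbb ET\le2r^{-1/2}\exp\big(40B^2N(r^{3/2}+\theta)+16\big).$$

*Proof.* Put

$$n=\lceil r^{-1/2}\rceil\le2r^{-1/2},\qquad H=20B^2N(r^{3/2}+\theta)+8 .$$

A local rule conditioned on the past is again a local rule. So it suffices to show that $\mathbb P(T\le n)\ge e^{-2H}$ whenever $T>0$, since iteration then gives $\mathbb ET\le ne^{2H}$. Write $K_t=N\rho[t]$, and let $\mathcal F_t$ be the history up to time $t$.

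*Comparison with silence.* Let $\bar\Gamma_i[t]$ be the gain that neuron $i$ would have if it did not fire at steps $1,\dots,t-1$. Define the positive deterministic numbers

$$m_t=\frac WN\sum_i\bar\Gamma_i[t]+Brn,\qquad b_t=K_0\,m_1\cdots m_t,\qquad R=\sum_{t=1}^n\frac1{b_t}.$$

On $\{T\ge t\}$, with $t\le n$, at most $Nrn$ neurons have fired at steps $1,\dots,t-1$. Hence

$$m_t-2Brn\le\frac WN\sum_i\Gamma_i[t]\le m_t .$$

The firing odds $g_i=W\Gamma_i[t](\rho[t-1]-\theta)$ are at most $Br$, and $\phi(g)\ge g-g^2$. Moreover, $N(2Br^2n+B\theta+B^2r^2)\le H/4$. Therefore, on $\{T\ge t\}$,

$$m_tK_{t-1}-\frac H4\le\mathbb E[K_t\mid\mathcal F_{t-1}]\le\sum_ig_i\le m_tK_{t-1}.\tag{15}$$

*The case $R\ge1/H$.* We use a fractional linear bound, as Agresti [17] did for branching processes. Define $h_n=\infty$ and

$$h_{t-1}=\frac{m_t}{1/h_t+1/2}.$$

We claim that $\mathbb P(T\le n\mid\mathcal F_t)\ge e^{-h_tK_t}$, with the convention $\infty\cdot0=0$. This holds at $t=n$, because $K_n=0$ implies $T\le n$.

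Assume the claim at time $t$. On $\{T\le t-1\}$ it is trivial at time $t-1$. On $\{T\ge t\}$, we use Eq. (15) and the inequality $1-e^{-h}\le(1/h+1/2)^{-1}$ to get

$$\mathbb E[e^{-h_tK_t}\mid\mathcal F_{t-1}]=\prod_i\frac{1+g_ie^{-h_t}}{1+g_i}\ge\exp\Big(-(1-e^{-h_t})\sum_ig_i\Big)\ge e^{-h_{t-1}K_{t-1}}.$$

This proves the claim. The recursion for $h_t$ reads

$$\frac1{h_{t-1}b_{t-1}}=\frac1{h_tb_t}+\frac1{2b_t}.$$

Summing over $t$ gives $h_0K_0=2/R\le2H$, so $\mathbb P(T\le n)\ge e^{-2H}$.

*The case $R<1/H$.* Some $t\le n$ has $b_t>nH\ge20Nr$. For this $t$, put

$$M=\sum_{s=1}^t\mathbf 1_{\{T\ge s\}}\frac{K_s-\mathbb E[K_s\mid\mathcal F_{s-1}]}{b_s}.$$

By Eq. (15) and induction, $\mathbb E[\mathbf 1_{\{T\ge s\}}K_s]\le b_s$. The conditional variance of $K_s$ is at most its conditional mean. Thus $\mathbb EM^2\le R<1/8$.

On $\{T>t\}$, we divide the lower bound in Eq. (15) at step $s$ by $b_s$ and sum over $s\le t$:

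$$\frac1{20}>\frac{K_t}{b_t}\ge1-\frac{HR}4+M\ge\frac34+M.$$

So $M<-1/2$ on this event. Chebyshev's inequality gives $\mathbb P(T>t)\le1/2$, and hence $\mathbb P(T\le n)\ge1/2\ge e^{-2H}$. ∎

#### 4.2.2. A rule with two recovery times

The rule of Theorem 2 needs a common clock and the values of $W$ and $\theta$. None of these is needed to obtain the optimal exponents.

In the **two-time rule**, a neuron is either ready, with gain $A$, or inactivated, with gain zero. A spike sends it to a short or a long inactivation, each with probability $1/2$. From the following step on, it recovers with probability $\tau^{-1/2}$ per step in the first case and $\tau^{-1}$ in the second. All these choices are independent.

To show that this rule is homeostatic, we allow the coupling to drift. Let $B_t=AW[t]$ and $\theta_t$ be deterministic sequences, so that a ready neuron fires at time $t+1$ with probability $\phi(B_t(\rho[t]-\theta_t)_+)$. Let $f_t$ and $s_t$ be the fractions of neurons in short and long inactivation after step $t$, including those that have just fired. Put

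$$\epsilon=\tau^{-1/2},\qquad\beta_t=1-1/B_t,\qquad\rho_t^*=2\beta_t/\tau .$$

We measure the deviation from the stationary state by $\xi_t=(x_t,y_t,w_t)$, where

$$x_t=\frac{\rho[t]}{\rho^*_t}-1,\qquad y_t=\frac{B_t(1-f_t-s_t)-1}{\epsilon},\qquad w_t=\frac{f_t}{\beta_t\epsilon}-1.\tag{16}$$

**Theorem 4.** *Fix $1<B_-\le B_+$. There are $c,\nu,\tau_0>0$, depending only on $B_\pm$, with the following property. Suppose that $\tau\ge\tau_0$, $N\ge\tau^{3/2}$, $|\xi_0|\le\nu$, and that for all $t$*

$$B_-\le B_t\le B_+,\qquad|B_{t+1}-B_t|\le c/\tau,\qquad0\le\theta_t\le c\,\tau^{-3/2}.$$

*Then, under the two-time rule, for every $n\ge1$,*

$$\mathbb P\Big(\tfrac12\rho_t^*\le\rho[t]\le\tfrac32\rho_t^*\ \text{ for all }t\le n\Big)\ge1-6\lceil n\tau^{-1/2}\rceil\exp(-cN\tau^{-3/2}).$$

The proof is in the Appendix. Initial states with $|\xi_0|\le\nu$ exist for large $\tau$, because the possible values of each coordinate have spacing $O(\tau/N)=O(\epsilon)$.

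For constant $B>1$, take $\tau=3/r$ and $n=\lfloor\sqrt\tau\rfloor\lfloor\exp(cN\tau^{-3/2})/12\rfloor$. Theorem 4 then gives $\mathbb ET\ge n/2$. Combining this with Theorem 3, we obtain constants $c_1,c_2>0$, depending only on $B$, such that

$$c_1Nr^{3/2}\ \le\ \ln\big(\sqrt r\,\sup\mathbb ET\big)\ \le\ c_2Nr^{3/2}\tag{17}$$

whenever $r\le c_1$, $0\le\theta\le c_1r^{3/2}$ and $Nr^{3/2}\ge1/c_1$. The supremum is over initial states and local rules with gains at most $A$.

## 5. Discussion

Within this model, the fine tuning noticed in [5] cannot be removed by a better spike-driven gain dynamics with bounded root-mean-square gain. It can, however, be relaxed by a power of $\tau$. At activity of order $1/\tau$, the mean-field map of Eq. (3) tolerates thresholds of order at most $\tau^{-2}$. The two-time rule tolerates order $\tau^{-3/2}$, and no local rule does better.

Finite size behaves in the same way. By Eq. (17), the best lifetime at activity of order $1/\tau$ is much longer than $\sqrt\tau$ precisely when $N\gg\tau^{3/2}$. Recovery times of order $N^{2/3}$ have appeared in scaling studies of particular synaptic models [18]. Here this scale is a limit on all bounded local gain rules.

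The two-time rule also shows that slow recovery does not force weakly damped oscillations. In the map analyzed in [6], the period is of order $\sqrt\tau$ and the damping time is of order $\tau$. In the flow (A2) below, all the linear relaxation times are of order $\sqrt\tau$ steps. Thus the scenario that [6] proposed for two-variable models does not extend to a second adaptation variable.

Both restrictions on the gains are needed for Eq. (14). Without a bound on their size, one can give a large fixed gain to a fraction $8\theta$ of the neurons and silence the others. This subnetwork has effective threshold $1/8$, and it sustains a total activity of order $\theta$.

The gains must also be driven by spikes alone. If a neuron can read its potential $V$, it can use the gain $\min\{A,\,g/(V-V_T)\}$ above threshold, with $g=a/(1-2a)$ and $a=2B\theta/(B-1)$. For $B>1$ and small $\theta$, the mean-field map near $\rho=a$ is then $\rho\mapsto(1-\rho)\phi(g)$, which has $a$ as a stable fixed point. So fixed uniform gains, spike-driven gains and voltage-driven gains reach activities of order $\theta^{1/2}$, $\theta^{2/3}$ and $\theta$, respectively.

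Our theorems concern the level and the lifetime of the activity, and make no claim about avalanche exponents. Theorem 1 is asymptotic in $N$, and we have not optimized $N_0$. Theorem 4 proves persistence and tracking near the stationary state, but not attraction from arbitrary states. Adaptive thresholds [10,11] change $\theta$ itself and lie outside the class (2).

## 6. Materials and Methods

No simulations are used. The proofs rely on three standard inequalities.

*Hoeffding* [19]. The average of $N$ independent variables with values in $[0,1]$ differs from its mean by more than $\eta$ with probability at most $2e^{-2N\eta^2}$.

*Bernstein–Freedman* [20]. Suppose a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$. Then its maximum exceeds $x>0$ with probability at most $\exp(-x^2/(2v+2bx/3))$.

*Total variation* [21]. The total variation distance between two laws is at most $\frac12\sqrt{\chi^2}$, and $1+\chi^2$ is multiplicative over independent coordinates.

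## 7. Conclusion

For fully connected networks with the rational firing function and $\mu=0$, we have found the lowest activity that spike-driven gains can sustain under a root-mean-square gain bound. It is $(\theta/2AW)^{2/3}$ to leading order in $\theta$. For bounded gains and $\theta$ at most a small multiple of $r^{3/2}$, the best lifetime below a small ceiling $r$ has an exponent of order $Nr^{3/2}$. Two recovery times suffice to reach both orders.

It remains open whether a rule without a common clock can attain the constant in Eq. (14), and how the law changes for $\mu>0$ or on sparse graphs.

## Appendix. Persistence under the two-time rule

We prove Theorem 4 by comparison with a differential equation, following the standard method surveyed in [22]. All implicit constants depend only on $B_\pm$, and we take $c\le1$.

*The drift.* Suppose $|\xi_t|\le1/2$, and drop the index $t$ on the right-hand sides below. By Eq. (16),

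$$\rho=2\beta\epsilon^2(1+x),\qquad f=\beta\epsilon(1+w),\qquad1-f-s=\frac{1+\epsilon y}{B}.$$

In particular $s=\beta+O(\epsilon)$. Since $\theta\le c\epsilon^3$, we have $\rho>\theta$ for large $\tau$. Writing $\mathbb E_t$ for the expectation given the states up to time $t$, we find

$$\begin{aligned}
\mathbb E_t\,\rho[t+1]&=\frac{(1+\epsilon y)(\rho-\theta)}{1+B(\rho-\theta)}=\rho\,(1+\epsilon y)+O(c\epsilon^3+\epsilon^4),\\
\mathbb E_t\,f_{t+1}-f_t&=\tfrac12\mathbb E_t\,\rho[t+1]-\epsilon f=\beta\epsilon^2(x-w)+O(\epsilon^3),\\
\mathbb E_t\,s_{t+1}-s_t&=\tfrac12\mathbb E_t\,\rho[t+1]-\epsilon^2s=\beta\epsilon^2x+O(\epsilon^3).
\end{aligned}$$

Replacing $B_t$ by $B_{t+1}$ in Eq. (16) changes $\mathbb E_t\,\xi_{t+1}$ by $O(c\epsilon)$. With $b=B_t\beta_t=B_t-1$, it follows that

$$\mathbb E_t\,\xi_{t+1}-\xi_t=\epsilon F_b(\xi_t)+O(c\epsilon+\epsilon^2),\tag{A1}$$

where

$$F_b(x,y,w)=\big((1+x)y,\ b(w-2x),\ x-w\big).\tag{A2}$$

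*Stability of the flow.* The Jacobian of $F_b$ at the origin has characteristic polynomial

$$\lambda^3+\lambda^2+2b\lambda+b .$$

Since $2b>b>0$, the Routh–Hurwitz criterion shows that all its roots have negative real part. The solution of the associated Lyapunov equation is continuous in $b$. So the origin is locally exponentially stable, uniformly for $b\in[B_--1,B_+-1]$.

Hence there are $\nu\in(0,1/4)$ and $t_0\ge1$ such that every solution of $\dot\xi=F_b(\xi)$ with $|\xi(0)|\le\nu$ satisfies $|\xi|\le1/4$ at all times, and $|\xi|\le\nu/2$ from time $t_0$ on.

*The noise.* Consider a block of $L=\lceil t_0/\epsilon\rceil$ steps that starts with $|\xi|\le\nu$, and stop it if $|\xi|$ exceeds $1/2$. Let $M$ be the martingale with increments $\xi_{t+1}-\mathbb E_t\,\xi_{t+1}$ in this block.

At each step the neurons change state independently, and we reveal them one at a time. A spike or a recovery contributes $O(1/(N\epsilon^2))$ to $\xi_{t+1}$. The expected number of these events per step is

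$$N\big(\mathbb E_t\,\rho[t+1]+\epsilon f_t+\epsilon^2s_t\big)=O(N\epsilon^2).$$

So each coordinate of $M$ has total conditional variance $O(L/(N\epsilon^2))=O(1/(N\epsilon^3))$. By Freedman's inequality, for each $\kappa>0$ there is $c_\kappa>0$ with

$$\mathbb P(\max|M|>\kappa)\le6\exp(-c_\kappa N\epsilon^3).\tag{A3}$$

*Comparison.* During the block, $b$ changes by $O(\epsilon)$. Freeze it at its initial value, and let $\bar\xi$ be the solution of the flow with the same starting point. Count time from the start of the block. By Eq. (A1) and Gronwall's inequality,

$$|\xi_t-\bar\xi(\epsilon t)|\le C\,\big(c+\epsilon+\max|M|\big)$$

for $t\le L$, up to and including the stopping time.

Choose $\kappa$, then $c\le c_\kappa$, and then $\tau_0$, so that $C(c+\epsilon+\kappa)\le\nu/2$. Outside the event in Eq. (A3), we have $|\xi_t|\le1/4+\nu/2<1/2$. The block is therefore never stopped, and it ends with $|\xi|\le\nu$.

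At most $\lceil n\epsilon\rceil$ blocks cover the first $n$ steps, and $|\xi_t|\le1/2$ implies $\frac12\rho_t^*\le\rho[t]\le\frac32\rho_t^*$. A union bound over the blocks proves Theorem 4. ∎
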